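# A SHARP PRICE THRESHOLD FOR TWO-STAGE POWER BALANCE ON LIGHTLY LOADED GRIDS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Phan and Ghosh (2011) solve a two-stage AC dispatch problem by outer approximation, assuming that every second-stage subproblem is feasible and has no duality gap. We determine how much tractability these properties provide on lightly loaded grids, where they always hold. The grids have arbitrary topology, series lines with bounded reactance-to-resistance ratio, and a common voltage band $[a,b]$. Let $\rho>1$ be the cap on spot prices, in units of the first-stage clearing price. Under non-degeneracy conditions on capacities and prices, the complexity changes at $\rho^*=b^2/(b^2-a^2)$. Below $\rho^*$, the problem has a fully polynomial additive approximation scheme for any fixed number of spot-market buses. Above $\rho^*$, approximation within a fixed tolerance is NP-hard, even with one spot-market bus and one scenario. With unboundedly many spot-market buses, it is NP-hard for every $\rho>1$. Outer approximation fails even in the tractable range: for every $\rho>1$, its first master problem is NP-hard, and it needs exponentially many cuts on a star network.

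## 1 INTRODUCTION

Slow generators must be dispatched before the wind is known, and any shortfall is then bought at a premium. Phan and Ghosh (2011, 2014) model this as a two-stage program with the full AC equations in both stages. The 2011 paper shows that the recourse cost is convex when the subproblems have no duality gap. It deduces that two outer approximation algorithms converge to a global optimum. It also suggests that the master problems, being optimal power flow (OPF) problems with additional linear constraints, can be solved efficiently by duality. We ask whether the convergence theorem can be improved to an efficiency guarantee, for these algorithms or for any others.

Known lower bounds do not settle this. Lehmann et al. (2016) prove weak NP-hardness of AC feasibility on trees, and Bienstock and Verma (2019) prove strong NP-hardness on general graphs. In those constructions a single stage is already intractable. Exponential lower bounds for cutting-plane methods (Nemirovski's example in Nesterov 2004; Zhang and Sun 2022) use functions designed for the purpose, rather than recourse functions of a grid.

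Known positive results rely on an exact relaxation or on the topology. Lavaei and Low (2012) give conditions for a zero duality gap in one stage, and Grangereau et al. (2021) give conditions for multistage problems on radial networks. Bienstock and Muñoz (2018) give an approximation scheme for OPF on graphs of bounded treewidth. Our networks have arbitrary treewidth, and the semidefinite relaxation of the two-stage program can be inexact for every $\rho>1$ (Remark 1).

The threshold has a simple explanation. An extra unit of generation costs 1 and saves up to $\rho$ in the second stage. The first stage has no spot trade, so the unit can be committed only if the network dissipates it. First-stage losses are therefore worth up to $\rho-1$, while second-stage losses cost $\rho$. The operator runs the first stage at the low voltage $a$ and the second at the high voltage $b$. The quadratic loss form then enters the objective with the coefficient

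$$\frac{\rho}{b^2}-\frac{\rho-1}{a^2},$$

which changes sign at $\rho^*=b^2/(b^2-a^2)$. For the band $[0.95,1.05]$, $\rho^*\approx5.5$. A linear cut discards the positive term.

Our contributions, all for the model of Section 2 at sufficiently light loading, are the following.

- For $\rho<\rho^*$ and $m$ spot-market buses, the problem is solved to accuracy $\epsilon$, on the scale of the line losses, by $(C/\epsilon)^{m-1/2}$ convex programs (Theorem 1). Neither $C$ nor the admissible loading depends on the number of buses or scenarios.
- Unless P = NP, this cannot be extended to any $\rho>\rho^*$, even for $m=1$. Nor can the running time be made polynomial in $m$ for any $\rho>1$ (Theorem 2(a),(b)).
- For every $\rho>1$ and $m=1$, the first master problem of outer approximation is NP-hard (Theorem 2(c)). Even with exact master solutions and freely chosen trial points, the method can need a number of cuts exponential in the number of generators (Theorem 3).

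Several tools are borrowed. Fixed-point analysis of lightly loaded power flow appears in Bolognani and Zampieri (2016). Our preliminary Proposition 1 is a perturbation argument of the kind used by Lavaei and Low (2012) and Cifuentes et al. (2022). We use exact penalties (Han and Mangasarian 1979) and the idea of gridding a few non-convex directions (Vavasis 1992).

Section 2 describes the model. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 concludes.

## 2 MODEL DESCRIPTION

Fix rational constants $0<a<b$, $\rho>1$, $\kappa\ge4$ and $0<\beta\le1/2$. Constants in $O(\cdot)$ depend only on these five numbers.

The network is connected and has bus set $\mathcal B$. Line $ij$ has series admittance $y_{ij}$ with $0<|y_{ij}|\le\kappa\operatorname{Re}y_{ij}$. There are no shunts, transformers or line limits. With $Y$ the admittance matrix, put

$$\mathcal Y(U,V)=U^\top YV=\sum_{ij}y_{ij}(U_i-U_j)(V_i-V_j),\qquad \|V\|^2=\operatorname{Re}\mathcal Y(\bar V,V).$$

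The injection at bus $i$ is $S_i(V)=V_i\overline{(YV)_i}$, and the active loss is $\operatorname{Re}\sum_iS_i(V)=\|V\|^2$. Voltages must satisfy $a^2\le|V_i|^2\le b^2$. Products and quotients of vectors are entrywise. Estimating line by line gives

$$|\mathcal Y(U,V)|\le\kappa\|U\|\|V\|,\quad \|UV\|\le\|U\|_\infty\|V\|+\|V\|_\infty\|U\|,\quad \|1/V\|\le\frac{\|V\|}{\min_i|V_i|^2}.\tag{1}$$

Let $\mathcal S$ be the set of $m\ge1$ spot-market buses, and fix $o\in\mathcal S$. Let $\mathcal H$ be the space of vectors vanishing at $o$. We choose the unit of power so that $\|U\|_\infty\le\|U\|$ on $\mathcal H$. Equivalently, under the conductances $\operatorname{Re}y_{ij}$, every bus has effective resistance at most 1 from $o$.

Let $Z$ be the inverse of $Y$ with row and column $o$ deleted. For an injection vector $\sigma$ on $\mathcal B\setminus\{o\}$, regard $Z\bar\sigma$ as an element of $\mathcal H$ and define the Euclidean norm

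$$\|\sigma\|_*^2=\|Z\bar\sigma\|^2=\sigma^\top(\operatorname{Re}Z)\bar\sigma .$$

Since $\bar\sigma^\top U=\mathcal Y(U,Z\bar\sigma)$ for $U\in\mathcal H$,

$$\|\sigma\|_*\le\max_{U\in\mathcal H,\ \|U\|\le1}|\sigma^\top U|\le\kappa\|\sigma\|_* .\tag{2}$$

In particular $\|\sigma\|_*\le\|\sigma\|_1$.

The dispatch $x=(P,Q)$ of the conventional generators lies in a box $\Omega$ and is the same in both stages. Scenario $s\in\mathcal P$ has probability $p^s$, and $s=0$ denotes the first stage. The vector $\sigma^s(x)$ lists generation, wind and negative demand, with zeros at spot-market buses. Put $T^s(x)=\mathbf 1^\top\sigma^s(x)$.

As in Section 3 of Phan and Ghosh (2011), the first stage does not trade. Thus $X$ is the set of $x\in\Omega$ for which some admissible $V$ produces the injections $\sigma^0(x)$ and $S_o(V)=0$. The program is

$$\Psi^*=\min_{x\in X}\Psi(x),\qquad\Psi(x)=f(P)+\sum_{s\in\mathcal P}p^s\omega^s(x),\tag{M}$$

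$$\omega^s(x)=\min\Big\{\sum_{j\in\mathcal S}\phi^s_j(\operatorname{Re}S_j(V)):\ S_i(V)=\sigma^s_i(x)\ (i\notin\mathcal S),\ V\text{ admissible}\Big\}.\tag{S}$$

Here $\phi^s_j(t)$ is the net cost of importing active power $t$. All data are rational.

**Assumption 1** (loading $\delta$) For all $x\in\Omega$ and $s\in\{0\}\cup\mathcal P$, we have $\|\sigma^s(x)\|_*\le\delta$ and $|\operatorname{Re}T^s(x)|\le\delta$. The real and imaginary parts of $T^0$ are at most $-\beta\delta$ at the lower corner of $\Omega$, and at least $\beta\delta$ at the upper corner.

The first sentence holds if the total apparent power is at most $\delta$. The second gives the generators some room in each direction.

**Assumption 2** (prices) The cost $f$ is separable, convex and quadratic, with marginal costs in $[0,1/\beta]$ on $\Omega$. The lossless first stage clears at price 1: some minimizer $P^\circ$ of $f(P)-\mathbf 1^\top P$ over the box has $\operatorname{Re}T^0=0$. Each $\phi^s_j$ is convex and piecewise quadratic, with slopes in $[\beta,\rho]$, $\phi^s_j(0)=0$ and $\phi^s_j(t)\ge t$.

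So power is bought at a price between 1 and $\rho$, and sold at a price of at most 1. From now on both assumptions hold, and $\delta\le\delta_0$ for a sufficiently small $\delta_0=\delta_0(a,b,\rho,\kappa,\beta)>0$.

## 3 ALGORITHM

We first eliminate the voltages, with estimates that are uniform over all networks.

**Lemma 1** There is a constant $r>0$ for which the following hold when $\|\sigma\|_*\le r$.

(a) For $u\in[a/2,2b]$, exactly one $V=u\mathbf 1+W$ with $W\in\mathcal H$ and $\|W\|\le a/8$ produces the injections $\sigma$. Write $L+\mathrm iM=\sum_iS_i(V)$ and $v_i=|V_i|$. These are smooth functions of $(\sigma,u)$, and

$$L=\|\sigma\|_*^2/u^2+O(\|\sigma\|_*^3),\qquad M=O(\|\sigma\|_*^2),\qquad v_i=u+O(\|\sigma\|_*).\tag{3}$$

The expansions can be differentiated twice. A derivative in $u$ preserves the order of a remainder, and a derivative in $\sigma$ lowers it by one, down to $O(1)$.

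(b) The values of $u$ for which $V$ is admissible form an interval with continuous endpoints $u^-(\sigma)=a+O(\|\sigma\|_*)$ and $u^+(\sigma)=b+O(\|\sigma\|_*)$.

(c) The least loss on this interval, $\Lambda(\sigma)$, is the maximum of finitely many smooth functions. Each has the expansion $\|\sigma\|_*^2/b^2+O(\|\sigma\|_*^3)$, which can be differentiated twice.

*Proof.* The power flow equations read

$$W=Z\frac{\bar\sigma}{u\mathbf 1+\bar W}=\sum_{k\ge0}(-1)^ku^{-k-1}Z\,\overline{\sigma W^k}.$$

By (1) and (2), $\|\sigma W^{(1)}\cdots W^{(k)}\|_*\le\kappa2^k\|\sigma\|_*\prod_j\|W^{(j)}\|$ for $W^{(j)}\in\mathcal H$. On $\|W\|\le a/8$ the series therefore converges geometrically, and its derivatives of each fixed order are $O(1)$. It is real-linear in $\sigma$, so for small $r$ it is a $1/2$-contraction of this ball.

By implicit differentiation, the fixed point has $O(1)$ derivatives of each fixed order, and so do $L$, $M$ and $v_i$. At $\sigma=0$ we have $W=0$, with derivative $d\mapsto Z\bar d/u$. Since $L+\mathrm iM=\overline{\mathcal Y(\bar W,W)}$, Taylor's theorem in $\sigma$ gives (a).

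Part (b) follows from $\partial_uv_i=1+O(\|\sigma\|_*)$. The solution $u_i(\sigma)$ of $v_i=b$ has $O(1)$ derivatives, and $u^+=\min_iu_i$. Moreover $\partial_uL=-2\|\sigma\|_*^2/u^3+O(\|\sigma\|_*^3)\le0$. Hence $\Lambda(\sigma)=\max_iL(\sigma,u_i(\sigma))$, which gives (c). □

Let $\mathcal N$ be the space of injection vectors supported on $\mathcal S\setminus\{o\}$. Its real dimension is $2m-2$. If these buses inject $z\in\mathcal N$, the least import at $o$ is

$$t^s(x,z)=\Lambda(\sigma^s(x)+z)-\operatorname{Re}\big(T^s(x)+\mathbf 1^\top z\big).$$

**Lemma 2** (a) A point $x\in\Omega$ lies in $X$ if and only if $T^0(x)=(L+\mathrm iM)(\sigma^0(x),u)$ for some $u\in[u^-(\sigma^0(x)),u^+(\sigma^0(x))]$.

(b) There is a constant $C_0$ such that, with $\mathcal N_0=\{z\in\mathcal N:\|z\|_*\le C_0\sqrt\delta\}$, every $x\in\Omega$ satisfies

$$\omega^s(x)=\min_{z\in\mathcal N_0}\ \phi^s_o(t^s(x,z))+\sum_{j\in\mathcal S\setminus\{o\}}\phi^s_j(\operatorname{Re}z_j).$$

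Every optimal $V$ in (S) has $\|V\|=O(\sqrt\delta)$.

(c) Let $w\mapsto x(w)\in\Omega$ be continuous on the complex disc $|w|\le\delta^{3/2}$, with $T^0(x(w))=w$. Then some $x(w)$ satisfies the condition in (a) with $u=u^-$, and some $x(w)$ satisfies it with $u=u^+$. In particular $X\ne\emptyset$.

*Proof.* Suppose $V$ is admissible and $\|V\|=O(\sqrt\delta)$. For $U\in\mathcal H$, (1) gives

$$\Big|\sum_iU_iS_i(V)\Big|=|\mathcal Y(\overline{UV},V)|=O(\sqrt\delta)\|U\|.$$

By (2), the injections have norm $O(\sqrt\delta)$. After a rotation making $V_o>0$, the vector $V$ is therefore the solution in Lemma 1.

Every first-stage feasible $V$ has $\|V\|^2=\operatorname{Re}T^0\le\delta$, which proves (a).

In the second stage, $z=0$ gives a feasible solution of cost $O(\delta)$. Because $\phi^s_j(t)\ge t$, any feasible $V$ costs at least its total net import, which is at least $\|V\|^2-\delta$. An optimal $V$ thus has $\|V\|=O(\sqrt\delta)$. Since $\phi^s_o$ is increasing, (b) follows.

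For (c), the map $w\mapsto(L+\mathrm iM)(\sigma,u^\pm(\sigma))$, with $\sigma=\sigma^0(x(w))$, is continuous and has values of size $O(\delta^2)$. Brouwer's theorem gives a fixed point. A suitable map $x(w)$ always exists: interpolate $P$ and $Q$ separately between their limits and use Assumption 1. □

Next we check that every instance meets the hypotheses of Phan and Ghosh (2011). These are their Properties 1 and 2 and the boundedness condition in their Theorem 2.

**Proposition 1** For every $x\in\Omega$, problem (S) is feasible and has zero Lagrangian duality gap. Its optimal power balance multipliers have modulus at most $2\rho$. The first-stage OPF $\min_Xf$ also has zero duality gap.

*Proof.* Feasibility is in Lemma 2. Let $V$ be optimal for either problem, so $\|V\|=O(\sqrt\delta)$. Treat the injections as separate variables in a polyhedron, tied to $V$ by equality constraints.

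The Fritz John conditions (Clarke 1983, Theorem 6.1.1) give $\lambda\ge0$, complex prices $\pi_i$ and real numbers $\nu_i$, not all zero, with three properties. First, $\nu_i>0$ only if $|V_i|=b$, and $\nu_i<0$ only if $|V_i|=a$. Second, the optimal injections minimize $\lambda\cdot\text{cost}-\operatorname{Re}\sum_i\bar\pi_iS_i$ over the polyhedron. Third, $V$ is a stationary point of the Hermitian form

$$H(U)=\operatorname{Re}\mathcal Y(\pi\bar U,U)+\sum_i\nu_i|U_i|^2 .$$

With $J=\pi\bar V$, stationarity says that

$$\operatorname{Re}\Big[\mathcal Y(J,U)+\mathcal Y(\pi\bar U,V)+2\sum_i\nu_i\bar V_iU_i\Big]=0\quad\text{for all }U.\tag{4}$$

It suffices to show that $\lambda>0$ and $H\succeq0$, because the optimum then minimizes the Lagrangian.

Put $\Theta=|\pi_o|+\|\pi\|$, so $\|\pi\|_\infty\le\Theta$ and $\|J\|=O(\Theta)$. The voltage magnitudes differ by less than $b-a$, so the nonzero $\nu_i$ share one sign. Taking $U=V$ in (4) gives $\|\nu\|_1=O(\sqrt\delta)\Theta$. Taking $U=\bar J-\bar J_o\mathbf 1$ then gives $\|J\|^2=O(\sqrt\delta)\Theta\|J\|$. Applying (1) to $\pi=J/\bar V$, we get $\|\pi\|=O(\sqrt\delta)\Theta$. Hence

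$$\|\pi\|+\|\nu\|_1=O(\sqrt\delta)|\pi_o| .\tag{5}$$

In (S), $\pi_o$ is real and lies in $[\lambda\beta,\lambda\rho]$.

In the first stage, $T^0=O(\delta^2)$. By Assumption 1, the active outputs are neither all at their lower limits nor all at their upper limits, and the same holds for the reactive outputs. Each of the inequalities $\operatorname{Re}\pi_i\ge0$, $\operatorname{Re}\pi_i\le\lambda/\beta$, $\operatorname{Im}\pi_i\ge0$ and $\operatorname{Im}\pi_i\le0$ therefore holds at some generator.

Since $|\pi_i-\pi_o|\le\|\pi\|$, in both cases (5) gives $\pi_o=|\pi_o|(1+O(\sqrt\delta))$ and $|\pi_o|=O(\lambda)$. If $\lambda$ were zero, all multipliers would vanish. So we may take $\lambda=1$.

By (1) and (5), $H(U)\ge|\pi_o|(1-O(\sqrt\delta))\|U\|^2\ge0$ on $\mathcal H$. The vector $V$ is in the kernel of $H$ and $V_o\ne0$, so $H\succeq0$. Finally, every optimal dual solution of (S) satisfies the same conditions with $\lambda=1$, and (5) gives the stated bound. □

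For the rest of this section assume $\rho<\rho^*$. This is exactly the condition under which we can fix a constant $\theta$ with

$$1-1/\rho<\theta<a^2/b^2 .\tag{6}$$

We remove the first-stage constraints and charge their violation as an additional import in every scenario. Surplus generation is charged at the rate $\theta$. The left inequality in (6) makes this penalty exact, and the right one lets the second-stage losses offset its concavity.

For $(x,u)\in\Omega\times[a,b]$, evaluate $L$, $M$ and $v_i$ at $(\sigma^0(x),u)$ and define

$$A+\mathrm iB=T^0(x)-L-\mathrm iM,\qquad E=\max_i\max\{0,\ a-v_i,\ v_i-b\},$$

$$N(x,u)=\max\{\theta A,\,-A/\beta^2\}+\delta^{1/4}|B|+\delta E .$$

By Lemma 2(a), $x\in X$ if and only if $N(x,u)=0$ for some $u$. For $z=(z^s)_{s\in\mathcal P}$ with $z^s\in\mathcal N_0$, put

$$\Phi(x,u,z)=f(P)+\sum_sp^s\Big[\phi^s_o\big(t^s(x,z^s)+N(x,u)\big)+\sum_{j\in\mathcal S\setminus\{o\}}\phi^s_j(\operatorname{Re}z^s_j)\Big].\tag{7}$$

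**Lemma 3** For every $(x,u,z)$ there is $x'\in X$ with

$$\Psi(x')+\tfrac14\beta\delta\|x'-x\|_1\le\Phi(x,u,z).$$

Moreover $\min\Phi=\Psi^*$.

*Proof.* We claim that wherever $N>0$, one coordinate of $(x,u)$ can be moved within its bounds so that $\Phi$ has one-sided derivative at most $-\beta\delta/2$. A unit change in one generator coordinate has $\|\cdot\|_*$-norm at most 1. By Lemma 1, it changes $L$ and $M$ at rate $O(\delta)$, $E$ at rate $O(1)$, and $\Lambda$ at rate $O(\sqrt\delta)$.

*Case $E>0$.* The voltages differ from $u$ by $O(\delta)$, so only one end of the band is violated and $u$ can move toward the other end. Then $\delta E$ falls at rate $\delta(1-O(\delta))$, while $A$ and $B$ change at rate $O(\delta^2)$. The slopes of $\phi^s_o$ are at least $\beta$, which gives the claim.

*Case $B\ne0$.* By Assumption 1 and $M=O(\delta^2)$, some $Q_j$ can move in the direction of $-B$. Each $t^s+N$ then has derivative $-\delta^{1/4}+O(\sqrt\delta)$.

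*Case $A<0$.* Some $P_j$ can be raised, again by Assumption 1. Each $t^s+N$ has derivative $-1-\beta^{-2}+O(\sqrt\delta)$, and $f$ has derivative at most $1/\beta$. The derivative of $\Phi$ is at most $-\beta/2$.

*Case $A>0$.* Here $\operatorname{Re}T^0>0$, so $P_j>P_j^\circ$ for some $j$. This generator has marginal cost at least 1. Lowering it changes each $t^s+N$ at rate $1-\theta+O(\sqrt\delta)$. The derivative of $\Phi$ is at most $-1+\rho(1-\theta)+O(\sqrt\delta)$, which by (6) is below a negative constant.

This proves the claim. Now minimize $\Phi(x',u',z)+\frac14\beta\delta\|x'-x\|_1$ over $\Omega\times[a,b]$. By the claim, a minimizer has $N=0$. Then $x'\in X$, and $\Psi(x')\le\Phi(x',u',z)$ by Lemma 2(b). This proves the inequality, and hence $\min\Phi\ge\Psi^*$. An optimal solution of (M) attains equality. □

Let $\Pi$ be the orthogonal projection onto $\mathcal N$ for the norm $\|\cdot\|_*$. For $c=(c',c'')\in\mathcal N\times\mathbb R$, put

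$$D_c(x,u)=\|\Pi\sigma^0(x)-c'\|_*^2/b^2+C_1\delta^2(u-c'')^2 .$$

Let $\Phi_c$ be the function (7) with $N$ replaced by $N+D_c$.

**Lemma 4** For a sufficiently large constant $C_1$, every $\Phi_c$ is convex.

*Proof.* Since $\phi^s_o$ is convex and increasing, it suffices to treat $t^s+N+D_c$. This is the maximum of finitely many smooth functions, obtained by choosing one piece of $\Lambda$ and one piece of each term of $N$.

Consider a direction that changes $\sigma^s(x)$ by $d$, $u$ by $h$, and $z^s$ by $d'\in\mathcal N$. By Lemma 1, half the second derivative of each piece is bounded below as follows:

$$\begin{aligned}
t^s:&\quad (b^{-2}-O(\sqrt\delta))\,\|d+d'\|_*^2,\\
N:&\quad -(\theta a^{-2}+O(\delta^{1/4}))\|d\|_*^2-O(\delta)\|d\|_*|h|-O(\delta^2)h^2,\\
D_c:&\quad b^{-2}\|\Pi d\|_*^2+C_1\delta^2h^2 .
\end{aligned}$$

We have $\|d+d'\|_*^2\ge\|d\|_*^2-\|\Pi d\|_*^2$. Put $\gamma=b^{-2}-\theta a^{-2}$, which is positive by (6). The sum is at least

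$$\tfrac12\gamma\|d\|_*^2-O(\delta)\|d\|_*|h|+(C_1-O(1))\delta^2h^2,$$

and this is non-negative for large $C_1$. □

PENALTY ALGORITHM

1. Choose a finite set $\mathcal C$ such that every $(x,u)\in\Omega\times[a,b]$ has $\rho D_c(x,u)\le\epsilon\delta^2/2$ for some $c\in\mathcal C$.
2. For each $c\in\mathcal C$, find a point and an upper estimate of $\Phi_c$ at that point, with the estimate at most $\min\Phi_c+\epsilon\delta^2/2$.
3. Return the smallest estimate and the corresponding dispatch $x$.

**Theorem 1** Let $1<\rho<\rho^*$ and $0<\epsilon<1$, and let Assumptions 1 and 2 hold with $\delta\le\delta_0$. The algorithm returns a value in $[\Psi^*,\Psi^*+\epsilon\delta^2]$. Its dispatch is within $\ell_1$-distance $4\epsilon\delta/\beta$ of a point $x'\in X$ with $\Psi(x')\le\Psi^*+\epsilon\delta^2$. One can take $|\mathcal C|\le(C/\epsilon)^{m-1/2}$ for a constant $C$. Each program in Step 2 takes time polynomial in the input size and $\log(1/\epsilon)$.

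*Proof.* We have $\Phi\le\Phi_c\le\Phi+\rho D_c$. Together with Lemma 3, this gives the first two statements.

The points $(\Pi\sigma^0(x)/b,\sqrt{C_1}\,\delta u)$ lie in a Euclidean ball of radius $O(\delta)$ and dimension $2m-1$. Cover it by the cells of a cubic lattice, each of diameter $\delta\sqrt{\epsilon/(2\rho)}$. A unit ball of dimension $k$ has volume $(O(1)/\sqrt k)^k$, so at most $(C/\epsilon)^{m-1/2}$ cells are needed. One rational $c$ from each cell meets Step 1.

The domain of $\Phi_c$ is a product of explicit intervals and ellipsoids, from which fixed coordinates can be deleted. The function has a Lipschitz constant of polynomial bit size. It can be evaluated to any number of bits in polynomial time, using the contraction in Lemma 1 and bisection for $u^+$. This gives a weak membership oracle for its truncated epigraph, which is convex by Lemma 4. Weak optimization over a convex body with known inner and outer balls reduces in polynomial time to weak membership (Grötschel et al. 1988, Section 4.3). □

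## 4 HARD TEST SYSTEMS

All lower bounds use one family of networks. Every bus in Table 1 is joined to the spot-market bus $o$ by a line of admittance $2-6\mathrm i$. There is one scenario, in which the wind drops to zero. The costs are $f=P$, the output of the main generator, and $\phi(t)=\max\{\rho t,t/2\}$. We take $n$ to be an even square and $\delta$ the square of a rational number.

Table 1: Buses of the test systems.

| Bus | Active injection | Reactive injection |
|---|---|---|
| Main generator | $P\in[0,\delta]$ | in $[-\delta^{3/2},\delta^{3/2}]$ |
| Generators $1,\dots,n$ | $0$ | $\delta q_i$, with $-n^{-1/2}\le q_i\le n^{-1/2}$ |
| Load | $-\delta$ | $0$ |
| Wind | $\delta/2$, then $0$ | $0$ |

For a graph $\Gamma$ on $\{1,\dots,n\}$ of maximum degree at most 3, join adjacent generators by lines of admittance $\zeta(1-\mathrm i)$, where $\zeta>0$ is small. Let $\mathcal L$ be the Laplacian of $\Gamma$. The matrix $\operatorname{Re}Z$ is block diagonal. Its entries at the main generator, load and wind buses are $1/20$. Its remaining block is positive definite and equals

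$$R=\operatorname{Re}\big((2-6\mathrm i)I+\zeta(1-\mathrm i)\mathcal L\big)^{-1}=\frac{I}{20}+\frac{\zeta\mathcal L}{200}+O(\zeta^2)\tag{8}$$

in operator norm, by the Neumann series. The conditions of Section 2 follow directly, so Proposition 1 applies.

By Lemma 2(b),

$$\omega(x)=\rho\big(\delta-P+\Lambda(\sigma^1(x))\big)\quad\text{on }\Omega,\tag{9}$$

since the import is strictly positive. On $X$ we have $P=\delta/2+L$, and Lemma 1 gives

$$L=\frac{\delta^2}{u^2}\Big(\frac3{40}+q^\top Rq\Big)+O(\delta^3),\qquad\Lambda=\frac{\delta^2}{b^2}\Big(\frac1{16}+q^\top Rq\Big)+O(\delta^3).\tag{10}$$

For $\iota\in\{0,1\}$ define

$$F_\iota(q,u)=\frac{(1+\rho)\delta}2+\frac{\rho\delta^2}{b^2}\Big(\frac1{16}+\iota\,q^\top Rq\Big)-\frac{(\rho-1)\delta^2}{u^2}\Big(\frac3{40}+q^\top Rq\Big).$$

Then $\Psi=F_1(q,u)+O(\delta^3)$ on $X$. For $u\ge a$,

$$F_\iota(q,u)\ge F_\iota(q,a)=F_\iota(0,a)-\chi_\iota\delta^2q^\top Rq,\qquad\chi_\iota=\frac{\rho-1}{a^2}-\frac{\iota\rho}{b^2}.\tag{11}$$

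Here $\chi_0>0$ always, and $\chi_1>0$ exactly when $\rho>\rho^*$.

Call $q$ *balanced* if $\mathbf 1^\top q=0$. For balanced $q$, apply Lemma 2(c) with complex output $\delta/2+w$ at the main generator. This gives points $x^-(q),x^+(q)\in X$ with the prescribed $q$, and with $u=a+O(\delta)$ and $u=b+O(\delta)$ respectively.

With one scenario, the two algorithms of Phan and Ghosh (2011) coincide. They start at a minimizer of $f$ over $X$. At a trial point $\hat x$, an optimal dual solution of (S) yields an affine *cut* $\ell$ with $\ell(\hat x)=\omega(\hat x)$. The *master problem* minimizes $f+\max_k\ell_k$ over $X$. The method stops when the true cost of the master solution exceeds the master value by at most a tolerance.

**Lemma 5** Every cut taken at $\hat x\in\Omega$ satisfies, for all $x\in\Omega$,

$$\ell(x)=\omega(x)-\frac{\rho}{b^2}\|\sigma^1(x)-\sigma^1(\hat x)\|_*^2+O(\delta^3).$$

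*Proof.* In a full neighborhood of $\hat x$, including points outside $\Omega$, the right side of (9) is convex and is the cost of a feasible solution of (S). By weak duality $\ell$ lies below it, so the slope of $\ell$ is a subgradient of that expression at $\hat x$.

Put $\hat\sigma=\sigma^1(\hat x)$. A subgradient of $\Lambda$ at $\hat\sigma$ is a convex combination of gradients of its pieces. By Lemma 1(c), it differs from the gradient of $\|\cdot\|_*^2/b^2$ by $O(\delta^2)$. Since $\|\sigma^1(x)-\hat\sigma\|_*\le2\delta$, the cut agrees up to $O(\delta^3)$ with the tangent plane obtained by replacing $\Lambda$ by this quadratic. The formula follows. □

We use the following result of Berman and Karpinski (1999). There is $c_0>0$ such that estimating the maximum cut of a cubic graph on $k$ vertices within $c_0k$ is NP-hard.

**Theorem 2** In each case below there is $\epsilon_0>0$ such that, for every sufficiently small fixed rational square $\delta$, estimating the stated value within $\epsilon_0\delta^2$ is NP-hard. The instances have one scenario and satisfy Assumptions 1 and 2.

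(a) The value $\Psi^*$, when $\rho>\rho^*$ and $m=1$.

(b) The value $\Psi^*$, when $\rho>1$ and $m$ is unrestricted.

(c) The value of the first master problem, when $\rho>1$ and $m=1$, whichever initial minimizer and optimal multiplier are used.

*Proof.* We first show that in each case the objective on $X$ is $F_\iota(q,u)+O(\delta^{5/2})$ with $\chi_\iota>0$. In case (a) this has been shown, with $\iota=1$.

For (b), attach a new spot-market bus to each generator $i\in\{1,\dots,n\}$ by a line of admittance $(2-6\mathrm i)/\delta$, with the same $\phi$. Effective resistances from $o$ remain at most 1. The new lines carry no current in the first stage, so $X$ is unchanged.

In the second stage, let each new bus absorb the reactive output of its generator. For $x\in X$, the resulting injection vector has squared norm $\delta^2/16+O(\delta^3)$. Hence

$$\omega(x)\le\rho\Big(\delta-P+\frac{\delta^2}{16b^2}\Big)+O(\delta^3).$$

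Conversely, $\phi(t)\ge\rho t$, so any feasible $V$ costs at least $\rho(\delta-P+\|V\|^2)$. The lines to the main generator and the load alone lose at least $(P^2+\delta^2)/(20b^2)\ge\delta^2/(16b^2)$. Thus $\Psi=F_0+O(\delta^3)$ on $X$.

For (c), let $\hat x$ minimize $f=\delta/2+L$ over $X$. Comparing it with $x^+(0)$ in (10) gives $\hat q^\top R\hat q=O(\delta)$. By Cauchy–Schwarz, for $x\in X$,

$$\|\sigma^1(x)-\sigma^1(\hat x)\|_*^2=\delta^2q^\top Rq+O(\delta^{5/2}).$$

Lemma 5 now gives $f+\ell=F_0+O(\delta^{5/2})$ on $X$.

It remains to give the reduction. A cubic graph has an even number $k$ of vertices. Let $\Gamma$ consist of $k$ disjoint copies of it, so $n=k^2$. Let $\mu$ be the maximum cut divided by the number of vertices, which is the same for both graphs.

The convex function $q^\top Rq$ is maximized over the cube at a vertex. At a vertex, $q^\top\mathcal Lq$ is $4/n$ times the size of the corresponding cut. Reversing a maximum cut in half of the copies gives a balanced maximum cut of $\Gamma$. By (8), the maximum over the cube and the maximum over its balanced vertices both equal $1/20+\zeta\mu/50+O(\zeta^2)$.

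Inequality (11) bounds the objective from below, and the points $x^-(q)$ give a matching upper bound. The value in question is therefore

$$F_\iota(0,a)-\chi_\iota\delta^2\Big(\frac1{20}+\frac{\zeta\mu}{50}\Big)+O\big(\delta^2(\zeta^2+\sqrt\delta)\big).$$

Take $\epsilon_0=\zeta^2$ and $\delta\le\zeta^4$. An estimate within $\epsilon_0\delta^2$ determines $\mu$ within $O(\zeta)$, which is less than $c_0$ for a small constant $\zeta$. □

The next bound is unconditional. It applies to the star obtained when $\Gamma$ has no edges.

**Theorem 3** Let $\rho>1$ and $\tau=\min\{1,(\rho-1)b^2/(\rho a^2)\}$, and let $\delta$ be sufficiently small, independently of $n$. On the star, take fewer than $e^{\tau n/4}/(n+1)$ cuts at arbitrary points of $\Omega$. Then the master value is at most

$$\Psi^*-\frac{\rho\tau\delta^2}{80b^2}.$$

Consequently, with any tolerance below $\rho\tau\delta^2/(80b^2)$, outer approximation needs at least $e^{\tau n/4}/(n+1)$ cuts before it stops.

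*Proof.* Here $R=I/20$, and the vertices of the cube are unit vectors. Let $\hat q$ belong to a trial point. If a vertex $q$ satisfies $|q-\hat q|^2\le1-\tau/2$, then $\hat q\neq0$ and

$$2q^\top\hat q\ge|\hat q|^2+\tau/2\ge2|\hat q|\sqrt{\tau/2}.$$

By Hoeffding's inequality, this holds for at most a fraction $e^{-\tau n/4}$ of the vertices. At least a fraction $1/(n+1)$ of the vertices are balanced. So some balanced vertex $q$ has $|q-\hat q|^2>1-\tau/2$ for every trial point.

Put $x=x^-(q)$. By (11),

$$\Psi(x)-\Psi^*\le\max\{0,-\chi_1\}\frac{\delta^2}{20}+O(\delta^3)=\frac{\rho\delta^2}{20b^2}(1-\tau)+O(\delta^3).$$

By Lemma 5, every cut underestimates $\omega(x)$ by at least $\frac{\rho\delta^2}{20b^2}(1-\tau/2)-O(\delta^3)$. The master objective at $x$ is thus at most $\Psi^*-\rho\tau\delta^2/(40b^2)+O(\delta^3)$, which proves the bound. The true cost of any master solution is at least $\Psi^*$, so the stopping test fails. □

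**Remark 1** Theorem 1 does not follow from exactness of the semidefinite relaxation of the whole program, which replaces $VV^*$ in each stage by a positive semidefinite matrix. On the star, replace every line by a resistor of admittance 20. This leaves $\operatorname{Re}Z$ unchanged, so $\Psi^*=(1+\rho)\delta/2+O(\delta^2)$.

Start from $x^-(0)$ and increase the diagonal entry of the first-stage matrix $VV^*$ at the main generator. This raises $P$ and changes no other injection. An increase of $O(\delta)$ reaches $P=\delta$ within the voltage band. By (9), the relaxation has value at most $\delta+O(\delta^2)$, which is below $\Psi^*$ for every $\rho>1$ and small $\delta$.

## 5 CONCLUSIONS

On the lightly loaded grids studied here, complete recourse and a zero duality gap in each stage always hold, but they do not decide whether two-stage dispatch is tractable. With a fixed number of spot-market buses, that is decided by the position of the price cap relative to $b^2/(b^2-a^2)$, unless P = NP. Below the threshold, the curvature of the second-stage losses outweighs the reward for first-stage losses. Linear cuts discard this curvature, and so can turn a tractable problem into exponentially many iterations or an NP-hard master problem.

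The results depend on the absence of first-stage trade. If the first stage could trade at prices satisfying Assumption 2, Proposition 1 would apply to it as to a scenario, and the program would be convex in the dispatch. We have not computed $\delta_0$, and we do not claim that standard benchmark systems meet it. The boundary case $\rho=\rho^*$, heavier loading, and networks with shunts or line limits remain open.
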